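# Optimal Cut Selection for Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rules for selecting Benders cuts have been proposed, but little is known about how good a rule can be. We compare a rule with $k^*$, the smallest number of cuts that solves the given instance. The rule sees the subproblem and the past master solutions, but not the master's constraints. For $n$ binary master variables and polynomially many cuts per iteration, we show that the optimal number of iterations is $\Theta(k^*n)$, whatever the size and data of the subproblem. For integer variables of range $R$ and $m$ cuts per iteration, it is $\Theta(k^*n\log(2nR)/\log m)$ over a wide range of $m$. The optimal rule uses only classical Benders cuts, generated at fractional points. In contrast, every rule that looks only at the current master solution, including every deepest-cut rule, needs $2^{\Omega(n)}$ iterations on some instance with $k^*=1$. The upper bound rests on a container theorem. For any convex set, the sets of binary points removed by its valid inequalities fit into $2^{O(n\log n)}$ containers, each removable by polynomially many inequalities. We count master problems and cuts; the selection step of our rule is not polynomial-time.

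## 1. Introduction

The decomposition method of Benders (1962) solves a mixed-integer linear program by alternating between an integer master problem and a linear subproblem, which returns cuts to the master. Benders Decomposition (BD) is now a standard tool in location, network design and stochastic programming (Rahmaniani et al. 2017). Each iteration requires solving an integer program, so the number of iterations is a central concern, and it depends heavily on which cuts are returned.

Magnanti and Wong (1981) proposed selecting Pareto-optimal cuts. Fischetti et al. (2010) selected cuts from small infeasible subsystems, and Conforti and Wolsey (2019) and Brandenberg and Stursberg (2019) showed how to obtain facets. Ben-Ameur and Neto (2007) moved the point being separated. Hosseini and Turner (2021) introduced deepest cuts and showed that several earlier rules maximize a suitable distance from the master solution. They identified the choice of cut that speeds up convergence as the key question of BD. The evidence that these rules achieve this is mainly computational. Dey and Molinaro (2018) survey the lack of theory for cut selection, and Cheng and Basu (2026) show that local cut scores can be exponentially misleading in branch-and-cut.

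A worst-case analysis in terms of $n$ cannot rank the rules, because some instances need $2^n$ cuts however they are chosen (cf. Hijazi et al. 2014, Basu et al. 2017). We therefore compare a rule with the best set of cuts for the same instance. Selecting cuts then becomes an online covering problem. For binary variables, the weighting method of Alon et al. (2009) yields $O(k^*n^3)$ cuts, in about $k^*n^2$ iterations. The factor $n^2$ arises because halfspaces split the cube in $2^{\Theta(n^2)}$ ways, and identifying one of them does take $\Omega(n^2)$ counterexamples (Maass and Turán 1994). In the related problem of learning polyhedra, Patel and Vempala (2026) obtain a subexponential running time by using subexponentially many halfspaces.

Our contributions are (i) a container theorem, which shows that a good cut need not be identified in order to be replaced, (ii) a rule that uses containers to reach $O(k^*n)$ iterations, and (iii) a matching lower bound for all rules, together with an exponential one for distance-based rules.

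We review BD in Section 1.1 and define the benchmark in Section 1.2. Section 2 develops the container theorem and Section 3 turns it into a rule. Section 4 gives the lower bounds. Section 5 treats rules that add one cut per iteration, and Section 6 concludes. All proofs are in Appendix A. Logarithms are binary unless written $\ln$.

### 1.1. Classical Benders Decomposition

Consider the problem
$$z^*=\min\{c^\top x+f^\top y:\ Ax+By\ge b,\ x\ge0,\ y\in Y\},\qquad \emptyset\ne Y\subseteq G=\{0,\dots,R\}^n .$$
For $y\in\mathbb R^n$, let $Q(y)$ be the optimal value when $y$ is fixed, with $Q(y)=+\infty$ if no $x$ is feasible. We assume $Q>-\infty$. Then $Q$ is convex and polyhedral. Following Fischetti et al. (2010), a *cut* is an inequality
$$\pi^\top(b-By)+\pi_0(f^\top y-\eta)\le 0,\qquad \pi^\top A\le\pi_0c^\top,\quad (\pi,\pi_0)\ge0 .$$
Every cut is valid for the epigraph of $Q$. A *classical cut at* $p\in\mathbb R^n$ is an optimality cut tight at $(p,Q(p))$ if $Q(p)$ is finite, and a feasibility cut violated by $p$ otherwise. We fix one such cut for each $p$, arbitrarily.

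The instance includes an initial bound $\eta_0\le\inf Q$, possibly $-\infty$. For a finite set $\mathcal C$ of cuts, let $Q_{\mathcal C}(y)$ be the infimum of the $\eta\ge\eta_0$ for which $(y,\eta)$ satisfies $\mathcal C$. The master problem returns a minimizer $\hat y$ of $Q_{\mathcal C}$ over $Y$, together with $\hat\eta=Q_{\mathcal C}(\hat y)\le z^*$. If $\hat\eta=Q(\hat y)$, BD stops. Otherwise cuts are added to $\mathcal C$, and we count one *iteration*.

### 1.2. A Benchmark for Cut Selection

**Definition 1 (Certificate).** A set $\mathcal C$ of cuts is a *certificate* if every minimizer $y$ of $Q_{\mathcal C}$ over $Y$ satisfies $Q_{\mathcal C}(y)=Q(y)$. The smallest size of a certificate is $k^*$.

**Definition 2 (Rule).** A *rule with budget* $m$ adds at most $m$ cuts per iteration. It may use the subproblem data, $R$, all past master solutions, random bits and unlimited computation. It is not given $Y$.

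Withholding $Y$ is the division of information that defines a decomposition method. A rule that knew $Y$ could solve the whole problem itself. Throughout, we write
$$\Lambda=n\lceil\log(2nR)\rceil .$$

## 2. Containers for Benders Cuts

In this section $K\subseteq\mathbb R^n$ is an arbitrary convex set. Later it will be a level set of $Q$. Call a nonempty $S\subseteq G$ *free* if $\operatorname{conv}(S)\cap K=\emptyset$. The points removed by one valid inequality form a free set.

Let $T$ be the least positive even integer with
$$2^{T/2}>(TR+1)^{n+1},\tag{1}$$
so that $T=O(\Lambda)$. A *barycenter* is a point $s/t$ with $1\le t\le T$ and $s\in\{0,\dots,tR\}^n$. For each barycenter $p\notin K$, we are given a set $H(p)$ that contains $p$ and has convex complement. It stands for the region removed when $p$ is separated. The barycenters inside $K$ are recorded in
$$X=\{(t,s):\ 1\le t\le T,\ s\in\{0,\dots,tR\}^n,\ s/t\in K\}\subseteq\mathbb Z^{n+1}.$$

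### 2.1. Approximate Orderings of Lattice Points

Linear functions can induce $2^{\Omega(n^2)}$ sign patterns on a set of small integer vectors. Those that are nonnegative on the set are far more constrained.

**Proposition 1.** *The linear functions on $\mathbb R^{n+1}$ that are nonnegative on $X$ can be partitioned into $2^{O(\Lambda)}$ classes such that, for $a,a'$ in one class and $x,x'\in X$,*
$$a(x')<a(x)\quad\Longrightarrow\quad a'(x')<\Big(1+\frac1{2T}\Big)a'(x).\tag{2}$$

The proof decomposes $a$ along a chain of faces of a lattice polytope. It counts these chains by the volume argument used to bound the number of facets of 0/1-polytopes (see Fleiner et al. 2000).

### 2.2. Barycenters and the Container Theorem

Proposition 1 is informative only if $X$ is rich. The next result shows that $X$ is rich wherever every available cut removes little.

**Proposition 2.** *Let $\nu$ be a probability distribution on $G$ with $\nu(H(p))\le 1/(2T)$ for every barycenter $p\notin K$. Then there are $1\le t<T$ and $y_1,\dots,y_{t+1}$ in the support of $\nu$ such that both $\sum_{i\le t}(1,y_i)$ and $\sum_{i\le t+1}(1,y_i)$ belong to $X$.*

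The two propositions combine to give our main structural result.

**Theorem 1 (Containers).** *There is a family $\mathcal U$ of $2^{O(\Lambda)}$ subsets of $G$ with the following properties.*

1. *Every free set is contained in a member of $\mathcal U$.*
2. *For each $U\in\mathcal U$, there is a distribution on the barycenters $p\notin K$ such that $\Pr[y\in H(p)]\ge 1/(2T^2)$ for every $y\in U$.*

**Remark 1.** By sampling, each container is covered by $O(\Lambda^3)$ of the sets $H(p)$. Braverman et al. (2019) construct containers that exceed a halfspace by a set of small measure under a fixed distribution. Theorem 1 fixes no distribution, and it measures a container by the number of cuts needed to remove it.

**Remark 2.** Both Proposition 2 and Theorem 1 use the fact that small integer vectors have few distinct sums. This idea underlies a lemma of Goemans (see Radzik 1998) and the inference bounds of Kane et al. (2017).

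## 3. A Container-Based Benders Decomposition Algorithm

A *level* is an interval $(-\infty,z)$ or $(-\infty,z]$ with $z\in Q(G)$. For $z=+\infty$, both mean $\mathbb R$. A *request* is a pair $r=(y,I)$ of a point of $G$ and a level. A cut *closes* $r$ if it is violated by every point of $\{y\}\times I$. A request is *open* if no cut generated so far closes it.

A master solution with $\hat\eta<Q(\hat y)$ defines the open request $(\hat y,I)$, where $I$ is the smallest level containing $\hat\eta$. If $\hat\eta=-\infty$, we take the smallest level of all.

**Definition 3 ($\beta$-container).** A *$\beta$-container* consists of a level $I'$, a set $U\subseteq G$ and a distribution on cuts that closes $(y,I')$ with probability at least $\beta$ for each $y\in U$. It *contains* the request $(y,I)$ if $y\in U$ and $I\subseteq I'$.

Algorithm 1 takes a family $\mathcal F$ of $\beta$-containers and keeps a weight on each. Let $w(r)$ be the total weight of the containers that contain $r$. Set
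$$\kappa=2\ln(2|G|^2)+1,\qquad \lambda=\frac{(m-1)\beta}{\kappa},\qquad \Phi=\sum_{r\text{ open}}e^{\kappa w(r)} .$$
The weights and the potential $\Phi$ are adapted from Alon et al. (2009).

> **Algorithm 1: Container-Based Benders Decomposition**
>
> 1. Give every container the weight $1/(2|\mathcal F|)$.
> 2. Solve the master problem. If $\hat\eta=Q(\hat y)$, stop.
> 3. **(Reweighting)** Multiply by $\lambda$ the weight of each container that contains the current request.
> 4. **(Cut generation)** Add at most $m-1$ cuts from the containers' distributions, chosen so that $\Phi$ is no larger than before Step 3.
> 5. Add the classical cut at $\hat y$ and return to Step 2.

**Proposition 3.** *Suppose $\lambda\ge2$. Then Step 4 can always be carried out, and each container contains the current request in at most $\lceil\log(2|\mathcal F|)/\log\lambda\rceil$ iterations.*

We apply Theorem 1 to every level set of $Q$. Each cut of a certificate is then represented by two containers.

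**Theorem 2.** *There is an absolute constant $C$ such that, for every $m\ge C\Lambda^4$, a deterministic rule with budget $m$ makes BD stop within*
$$C\,k^*\Big\lceil\frac{\Lambda}{\log m}\Big\rceil$$
*iterations, on every instance and however the master breaks ties. The rule adds only classical cuts at barycenters.*

**Remark 3.** The benchmark $k^*$ allows arbitrary cuts, whereas the rule accepts whichever classical cut the subproblem returns. Choosing the points to separate is therefore enough to attain this bound.

**Remark 4.** Suppose $k$ cuts raise the master's value to $z^*$ without forming a certificate. The same proof shows that the lower bound reaches $z^*$ within $Ck\lceil\Lambda/\log m\rceil$ iterations.

## 4. Lower Bounds

### 4.1. Arbitrary Rules

**Theorem 3.** *Let $n$ be sufficiently large, $\Lambda\le m\le(2nR)^{\sqrt n}$ and $1\le k\le2^{n/4}$. There are a subproblem and a fixed tie-breaking order on $G$ with the following property. For every rule with budget $m$, some $Y$ has $k^*\le k$ and requires $\Omega(k\Lambda/\log m)$ iterations in expectation.*

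The instance hides each cut of the certificate behind many independent choices, which the master reveals one at a time. To obtain the factor $\log n$ in $\Lambda$ for binary variables, we use the coin-weighting construction of Lindström (1965).

**Corollary 1.** *Let $n$ be sufficiently large, $C\Lambda^4\le m\le(2nR)^{\sqrt n}$ and $1\le k\le2^{n/4}$. Over instances with $k^*\le k$, the optimal worst-case number of iterations is*
$$\Theta\Big(\frac{k\,n\log(2nR)}{\log m}\Big).$$
*For binary variables and $m=n^{d}$ with fixed $d\ge5$, it is $\Theta(kn)$.*

### 4.2. Distance-Based Rules

Call a rule *memoryless* if it adds one cut, determined by the subproblem and the current master solution. This includes classical cuts, all $\ell_p$-deepest cuts and the cuts of Fischetti et al. (2010). More generally, it includes every Benders distance function of Hosseini and Turner (2021) whose parameters, such as a core point, are chosen without reference to $Y$.

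**Theorem 4.** *For every memoryless rule and all sufficiently large $n$, there is a binary instance of polynomial size with $k^*=1$ on which BD takes $2^{\Omega(n)}$ iterations, however ties are broken.*

## 5. One Cut per Iteration

We finally count cuts instead of master problems. As in Hosseini and Turner (2021), the *$\ell_1$-depth* of a cut at a point is its violation divided by the $\ell_1$-norm of its coefficients on $(y,\eta)$. Call an instance *$(k,\varepsilon,\gamma)$-deep* if $z^*$ is finite and there are $k$ cuts such that each point $(y,z^*-\varepsilon)$, $y\in Y$, violates one of them with $\ell_1$-depth at least $\gamma$.

**Theorem 5.** *Let $R=1$.*

1. *Some rule with budget $1$ stops within $O(k^*n^3)$ iterations.*
2. *Given $\varepsilon>0$ and $0<\gamma\le1$, some rule with budget $1$ raises the lower bound above $z^*-\varepsilon$ within $O(kn^2\log(2n/\gamma))$ iterations on every $(k,\varepsilon,\gamma)$-deep instance.*
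3. *Let $n$ be sufficiently large and $2\le k\le2^{n/4}$. For a suitable tie-breaking order and every rule of any budget, there is a $(k,\frac18,n^{-O(1)})$-deep instance with $k^*\le k$ on which the rule needs $\Omega(kn^2/\log^2n)$ cuts in expectation to raise the lower bound above $z^*-\frac18$.*

Parts 1 and 2 are direct applications of online covering and do not use Theorem 1. Part 3 shows that part 2 is optimal up to logarithmic factors when the depth is inverse-polynomial. Together with Theorem 2, it also shows that adding cuts in batches saves a factor of nearly $n$ in master problems.

## 6. Conclusions

We determined how many iterations the best cut selection rule needs, relative to the number of cuts that the instance needs. With binary variables and a sufficiently large polynomial budget, the ratio is $\Theta(n)$, independently of the subproblem. Two ingredients suffice: memory of the past master solutions, and classical cuts at fractional points. No distance from the current master solution can substitute for them.

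Two questions remain open. First, our rule enumerates barycenters and containers, so it establishes what cut selection can achieve but is not a practical separation routine. It would be useful to find classes of subproblems whose containers can be handled efficiently. Second, with one cut per iteration and no depth assumption, we have only placed the optimal ratio between $\Omega(n^2/\log^2n)$ and $O(n^3)$.

## Appendix A: Proofs of Statements

### A.1. Proof of Proposition 1

If $X=\emptyset$, one class suffices. Otherwise let $P=\operatorname{conv}(X\cup\{0\})$, of dimension $e\le n+1$. Fix $e$ coordinates such that the projection onto them is injective on the span of $P$.

*Counting chains of faces.* Triangulate $P$ without new vertices. The projection maps the $e$-simplices to lattice simplices in $[0,TR]^e$ with disjoint interiors. Each has volume at least $1/e!$, so there are at most $e!(TR)^e$ of them.

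The triangulation induces a triangulation of every face. Hence each complete flag $F_0\subset\dots\subset F_e=P$ contains simplices $\sigma_0\subset\dots\subset\sigma_e$ with $\sigma_i\subseteq F_i$ and $\dim\sigma_i=i$. These determine the flag, since $F_i=P\cap\operatorname{aff}\sigma_i$. Every chain of nonempty faces extends to a complete flag. The number of chains is therefore at most
$$2^{e+1}(e+1)!\,e!\,(TR)^e=2^{O(\Lambda)} .$$

*Decomposing a function.* For each proper face $F\ni0$, fix a facet containing $F$. It is spanned by $e-1$ linearly independent points of $X$. Let $g_F(x)$ be the determinant of these points and $x$ in the chosen coordinates, signed so that $g_F\ge0$ on $P$. Then $g_F$ vanishes on $F$ and is not identically zero on $X$. Its values on $X$ are integers not exceeding $\Gamma=((n+1)TR)^{n+1}$.

Let $a\ge0$ on $X$, and let $F$ be the face of $P$ on which $a$ vanishes. If $F\ne P$, subtract the largest multiple $\mu g_F$ that keeps the function nonnegative on $X$. Then $\mu>0$, and the zero face grows strictly. Repeating this gives, on $X$,
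$$a=\sum_{i=1}^{r}\mu_i\,g_{F_i},\qquad \mu_i>0,\quad F_1\subsetneq\dots\subsetneq F_r,\quad 0\le r\le n+1 .$$

*The classes.* Put
$$\xi=\frac1{14T},\qquad \rho=\frac{\xi}{2n},\qquad E=\Big\lceil\log_{1+\rho}\frac{(n+1)\Gamma}{\xi}\Big\rceil .$$
The class of $a$ records three things: the chain; a permutation that sorts the $\mu_i$ in nonincreasing order; and the number $\min\{E,\lfloor\log_{1+\rho}(\mu/\tilde\mu)\rfloor\}$ for each two consecutive coefficients $\mu\ge\tilde\mu$. Since $E=(2nR)^{O(1)}$, there are $2^{O(\Lambda)}$ classes.

Fix a class, and split the sorted list into groups at the positions where $E$ is recorded. For $x\in X$, let $j(x)$ be the first group containing an index with $g_{F_i}(x)>0$, or $\infty$ if there is none. Let $a_j$ be the part of $a$ contributed by group $j$.

Suppose $j=j(x)<\infty$, and let $\mu$ be the smallest coefficient in group $j$. Then $a_j(x)\ge\mu$, whereas all later groups together contribute at most $\xi\mu$ at any point of $X$. Thus every member of the class satisfies
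$$a_j(x)\le a(x)\le(1+\xi)a_j(x),\qquad\text{and}\qquad j(x')>j(x)\ \Rightarrow\ a(x')<a(x).\tag{3}$$

Now let $a,a'$ be in the class, with $a(x')<a(x)$. Then $j=j(x)$ is finite, and $j(x')\ge j$ by (3). If $j(x')>j$, then (3) applied to $a'$ gives (2).

Suppose $j(x')=j$. Within group $j$, the ratio $\mu_i'/\mu_i$ changes by a factor of at most $1+\rho$ between neighbors, and $(1+\rho)^n\le1+\xi$. So $\theta a_j\le a'_j\le(1+\xi)\theta a_j$ on $X$ for some $\theta>0$. Consequently,
$$a'(x')\le(1+\xi)^2\theta\,a(x')<(1+\xi)^2\theta\,a(x)\le(1+\xi)^3a'(x).$$
Since $(1+\xi)^3\le1+7\xi$, this is (2). $\square$

### A.2. Proof of Proposition 2

Let $P_t(s)$ be the probability that $t$ independent samples from $\nu$ sum to $s$. Choose $s_T$ with $P_T(s_T)\ge(TR+1)^{-n}$. For $t=T,\dots,1$, let $y_t$ maximize $P_{t-1}(s_t-y)$ over the support of $\nu$, and put $s_{t-1}=s_t-y_t$. Then
$$P_t(s_t)=\sum_y\nu(y)P_{t-1}(s_t-y)\le P_{t-1}(s_{t-1}).$$
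In particular $P_0(s_0)>0$, so $s_0=0$ and $s_t=y_1+\dots+y_t$.

Call $t$ *bad* if $p=s_t/t\notin K$. The complement of $H(p)$ is convex and omits $p$. So whenever $t$ samples sum to $s_t$, one of them lies in $H(p)$. By symmetry and the union bound, a bad $t$ satisfies
$$P_t(s_t)\le t\sum_{y\in H(p)}\nu(y)P_{t-1}(s_t-y)\le\tfrac12P_{t-1}(s_{t-1}).$$
The number of bad indices is therefore at most $n\log(TR+1)$, which is less than $T/2$ by (1). One of the pairs $(1,2),(3,4),\dots,(T-1,T)$ contains no bad index, and it gives the claim. $\square$

### A.3. Proof of Theorem 1

For each class of Proposition 1, define
$$U=\{y\in G:\ a(1,y)<0\text{ for some }a\text{ in the class}\}.$$
Let $\mathcal U$ consist of the nonempty sets among these.

If $S$ is free, then $\operatorname{conv}(S)$ is disjoint from the polytope $\operatorname{conv}\{s/t:(t,s)\in X\}\subseteq K$. Strict separation gives a linear function $a$ that is nonnegative on $X$ and has $a(1,y)<0$ on $S$. This proves part 1.

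For part 2, by the minimax theorem it suffices to show that every distribution $\nu$ on $U$ has $\nu(H(p))\ge1/(2T^2)$ for some barycenter $p\notin K$. Suppose this fails for some $\nu$.

Fix a member $a'$ of the class. Partition $U$ according to whether $a'(1,y)$ is negative, is zero, or lies in $[2^i,2^{i+1})$ for an integer $i$. At most $T-2$ of the dyadic parts are nonempty. Otherwise we could take points from $T/2$ alternate parts, each with more than twice the value of the previous one. The corresponding vectors $(1,y)$ would have $2^{T/2}$ distinct subset sums, contradicting (1).

Hence some part has mass at least $1/T$. Conditioning $\nu$ on this part gives a distribution that satisfies the hypothesis of Proposition 2. We obtain $y_1,\dots,y_{t+1}$ in that part with
$$x=\sum_{i\le t}(1,y_i)\in X,\qquad x'=x+(1,y_{t+1})\in X .$$
The part is not the negative one, because $a'(x)\ge0$. In the remaining cases $a'(1,y_{t+1})\ge a'(x)/(2t)$, and so $a'(x')\ge(1+\frac1{2T})a'(x)$.

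However, $y_{t+1}\in U$, so some $a$ in the class has $a(1,y_{t+1})<0$. This means $a(x')<a(x)$, contradicting (2). $\square$

### A.4. Proof of Proposition 3

There are at most $2|G|^2$ requests, and initially $w(r)\le\frac12$ for each. Thus $\Phi<e^\kappa$ initially. As long as this inequality holds, every open request has $w(r)<1$.

The current request is open, so Step 3 raises the weights by amounts $\delta_U$ with sum less than $\lambda$. Let $\delta(r)$ be the resulting increase of $w(r)$. Perform $m-1$ independent trials. In each, select container $U$ with probability $\delta_U/\lambda$, or none with the remaining probability, and draw a cut from the selected container.

A trial closes $r$ with probability at least $\beta\delta(r)/\lambda$. So an open request stays open with probability at most
$$\exp\big(-(m-1)\beta\delta(r)/\lambda\big)=e^{-\kappa\delta(r)} .$$
The expected new value of $\Phi$ is therefore at most the old value, and some outcome meets the requirement of Step 4.

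When a container contains the current request for the $j$th time, its weight is $\lambda^{j-1}/(2|\mathcal F|)$. This weight is less than $1$, which gives the stated bound on $j$. $\square$

### A.5. Proof of Theorem 2

For a level $I$, the set $K_I=\{p:Q(p)\in I\}$ is convex. For $p\notin K_I$, let $H(p)$ be the set of $y\in\mathbb R^n$ such that all of $\{y\}\times I$ violates the classical cut at $p$. It contains $p$, and its complement is a projection of a convex set.

Applying Theorem 1 to each of the at most $2|G|$ levels gives a family $\mathcal F$ of $2^{O(\Lambda)}$ $\beta$-containers with $\beta=1/(2T^2)$. The family does not depend on $Y$. Run Algorithm 1 with it. Here $\lambda=\Omega(m/\Lambda^3)$, so $\lambda\ge2m^{1/4}$ if $C$ is large enough.

Let $\mathcal C^*$ be a smallest certificate. For each of its cuts and each $I\in\{(-\infty,z^*),(-\infty,z^*]\}$, let $S$ be the set of $y\in G$ for which the cut closes $(y,I)$. All of $\operatorname{conv}(S)\times I$ violates this valid cut. So $S$, if nonempty, is free for $K_I$. Designate a container of level $I$ that includes $S$. At most $2k^*$ containers are designated.

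Consider a master solution with $\hat\eta<Q(\hat y)$.

- If $\hat\eta<z^*$, then $Q_{\mathcal C^*}(\hat y)\ge z^*>\eta_0$. So a cut of $\mathcal C^*$ closes $(\hat y,(-\infty,z^*))$.
- If $\hat\eta=z^*$, then $Q(\hat y)>z^*$, so $\hat y$ does not minimize $Q_{\mathcal C^*}$. Hence $Q_{\mathcal C^*}(\hat y)>z^*$, and a cut of $\mathcal C^*$ closes $(\hat y,(-\infty,z^*])$.

In both cases a designated container contains the current request. By Proposition 3, the number of iterations is at most
$$2k^*\Big\lceil\frac{\log(2|\mathcal F|)}{\log\lambda}\Big\rceil=O\Big(k^*\Big\lceil\frac{\Lambda}{\log m}\Big\rceil\Big).\qquad\square$$

### A.6. Proof of Theorem 3

In all our lower bounds, $\eta_0=0$ and $Q$ is the maximum of $0$ and finitely many affine functions. Such a $Q$ is the value function of a linear subproblem. By LP duality, every nontrivial cut has the form $\eta\ge\ell(y)$ with $\ell\le\mu\bar\ell$, where $\mu\in[0,1]$ and $\bar\ell$ is a convex combination of these affine functions. Thus $\ell(y)>0$ implies $\bar\ell(y)>0$. Unused variables are fixed to zero in $Y$.

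*Parameters.* Let
$$r=R\lfloor n^{1/8}\rfloor,\qquad F=4m\Lambda^2,\qquad D=\Big\lceil\frac{\log r}{\log F}\Big\rceil,\qquad N=2F^D .$$
Let $q$ be the least integer with $r^q>2N^2+1$. Then $q=\Theta(D\log F/\log r)=O(\sqrt n)$. Let $s$ be the largest even integer with $3q2^s\le n/2$. Then $2^s=\Theta(n/q)$, and $r\le R2^{s/2-1}$ for large $n$.

Let $\mathcal J$ be the family of subsets of $\{1,\dots,s\}$ of size at least $s/2$, and put $h=D|\mathcal J|$. We have
$$h=\Theta\Big(\frac{n\log r}{\log F}\Big)=\Theta\Big(\frac{\Lambda}{\log m}\Big),\qquad h\le\Lambda .$$

*Encoding large numbers.* A *table* $t$ consists of $2^s$ master variables indexed by $u\in\{0,1\}^s$. For $J\in\mathcal J$, define
$$\chi_J(t)=2^{|J|-s}\sum_u(-1)^{\sum_{i\in J}u_i}\,t_u .$$
Given an integer $0\le z<r$, choose $\psi:\{0,1\}^J\to\{0,\dots,R\}$ that is supported on the patterns of even weight and has total $z$. Set $t_u=\psi(u|_J)$. Then $\chi_J(t)=z$, while $|\chi_{J'}(t)|\le z$ for $J'\subsetneq J$, and $\chi_{J'}(t)=0$ for $J'\not\subseteq J$.

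Use $3q$ tables for the base-$r$ digits of three integers. This gives linear maps $v^J:\mathbb R^n\to\mathbb R^3$ with the following property. For every $J$ and every $v\in\{0,\dots,r^q-1\}^3$, there is a filling of the tables with
$$v^J=v,\qquad \|v^{J'}\|_\infty\le r^q\ \ (J'\subsetneq J),\qquad v^{J'}=0\ \ (J'\not\subseteq J).$$
Fix one such filling, and say that it *writes $v$ at $J$*.

*The subproblem.* For $0\le l\le D$, split $(0,N)$ into $F^l$ equal open intervals, all of which have even endpoints. For an odd $x\in(0,N)$, let $I_l(x)$ be the interval containing $x$. Put $[x,v]=-v_1x^2+v_2x-v_3$. For $I=(e,e')$, let $v(I)=(2,\,2e+2e',\,2ee'+1)$. Then
$$[x,v(I)]=2(x-e)(e'-x)-1 .$$
This is concave in $x$. It is at least $1$ for odd $x\in I$, and at most $-1$ for real $x\notin I$.

Let $a=\lceil\log k\rceil$. Let $\sigma\in\mathbb R^a$ be an affine image of $a$ further variables that maps $\{0,1\}$ to $\{\pm1\}$, and let $y_0$ be one more variable. With $\omega=6|\mathcal J|N^2r^q$, the affine functions defining $Q$ are
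$$M(\alpha^\top\sigma-a)+\sum_{J\in\mathcal J}\omega^{|J|}\,[x_J,v^J]+\frac{y_0}4,\tag{4}$$
for $\alpha\in\{\pm1\}^a$ and odd $x_J\in(0,N)$. Here $M>0$ bounds the absolute value of the sum on $G$. At a point that writes $v$ at $J$, the terms $J'\ne J$ of the sum total at most $\omega^{|J|}/2$ in absolute value.

*The set $Y$.* Fix distinct $\sigma_1,\dots,\sigma_k\in\{\pm1\}^a$. Draw independent uniform odd numbers $x_{i,J}\in(0,N)$. For each *stage* $(i,J,l)$ with $1\le l\le D$, the set $Y$ contains the point with $y_0=0$ and $\sigma=\sigma_i$ that writes $v(I_l(x_{i,J}))$ at $J$. It also contains the point $y^\circ$ with $y_0=1$, $\sigma=\sigma_1$ and zero tables.

For each $i$, take the cut (4) with $\alpha=\sigma_i$ and $x_J=x_{i,J}$. These $k$ cuts give a value of at least $\frac12$ at every stage point, and the value $Q(y^\circ)=\frac14$ at $y^\circ$. Hence $k^*\le k$.

A possible stage point determines its stage. We may therefore order $G$, independently of the random choices, so that the stages come in lexicographic order and precede $y^\circ$. While some point of $Y$ has $Q_{\mathcal C}=0$, the master returns the first such point, and BD does not stop.

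*Analysis.* For a cut, let $\bar\alpha$ and $\bar x_J$ be the averages of $\alpha$ and $x_J$ in $\bar\ell$. Say that the cut *belongs to* $i$ if $\bar\alpha^\top\sigma_i>a-1$. It belongs to at most one $i$, because $\|\sigma_i+\sigma_{i'}\|_1\le2a-2$ for $i\ne i'$. By the choice of $M$ and by concavity, a cut that is positive at the point of stage $(i,J,l)$ belongs to $i$ and satisfies $\bar x_J\in I_l(x_{i,J})$.

A stage is *reached* when all points of earlier stages first have $Q_{\mathcal C}>0$. Until then, the master has returned only points of earlier stages. Conditionally on the history at that moment, $I_l(x_{i,J})$ is therefore uniform among the $F$ subintervals of $I_{l-1}(x_{i,J})$.

Call $i$ *lucky* if, for some stage of $i$, one of the first $mh$ cuts belonging to $i$ is present when the stage is reached and is positive at its point. By the union bound, this has probability at most $h\cdot mh/F\le\frac14$.

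Let $t_i$ be the number of iterations that return a point of $i$, and let $c_i$ be the number of cuts belonging to $i$. Consider a run that stops. If $i$ is not lucky and $c_i\le mh$, then all $h$ points of $i$ are returned. So every $i$ that is not lucky has $t_i+c_i/m\ge h$.

If $\tau$ is the number of iterations, then $\sum_i(t_i+c_i/m)\le2\tau$. It follows that $\mathbb E\,\tau\ge3kh/8$, and some choice of $Y$ attains this bound. $\square$

### A.7. Proof of Theorem 4

Let $d$ be the largest multiple of $4$ with $2d+1\le n$. Use binary variables $y_0$ and $y,y'\in\{0,1\}^d$, put $\sigma=y-y'$, and let
$$Q=\max\Big\{0,\ y_0+\|\sigma\|_1-\tfrac{3d}{8}(1-y_0)\Big\}.$$
Identify $\sigma\in\{\pm1\}^d$ with the point having $y_0=0$ and $y'=\mathbf 1-y$. Let $y^\circ$ be the point with $y_0=1$ and $y=y'=0$.

Consider the cut that the rule generates at $(\sigma,0)$. There is $\alpha(\sigma)\in[-1,1]^d$ such that this cut is positive at $\sigma'$ only if $\alpha(\sigma)^\top\sigma'>3d/8$. When this inequality holds, say that $\sigma$ *hits* $\sigma'$. Define hits by $y^\circ$ in the same way.

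Draw $u\in\{\pm1\}^d$ uniformly. Obtain $\sigma$ and $\sigma'$ from $u$ by flipping each coordinate independently with probability $\frac14$. Given $\sigma$, the coordinates of $\sigma'$ are independent, with mean vector $\sigma/4$. By Hoeffding's inequality, $\sigma$ hits $\sigma'$ with probability at most $e^{-d/128}$. The same bound holds for a hit by $y^\circ$, since $\sigma'$ is uniform.

Let $S_u=\{\sigma:u^\top\sigma=d/2\}$. Both points lie in $S_u$ with probability at least $(d+1)^{-2}$, and they are then independent and uniform on $S_u$. Put $\delta=2(d+1)^2e^{-d/128}$. For some $u$, at most $\delta|S_u|^2$ ordered pairs in $S_u$ are hits, and $y^\circ$ hits at most $\delta|S_u|$ points of $S_u$. For large $d$ we have $\delta\le\frac14$ and $\delta|S_u|\ge1$.

Let $M=\lceil4\delta|S_u|\rceil$, draw $g\in\{1,\dots,M\}^d$ uniformly, and group $S_u$ by the value of $g^\top y$. Two distinct points share a group with probability at most $1/M$. So for some $g$, at most $|S_u|/4$ points are hit by another point of their own group.

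At least $|S_u|/2$ points are thus hit neither in this way nor by $y^\circ$. There are at most $dM+1$ groups. One of them, say $g^\top y=g_0$, contains $\Omega(1/(d\delta))=2^{\Omega(n)}$ such points. Define $Y$ by
$$y+y'=(1-y_0)\mathbf 1,\qquad u^\top\sigma=\tfrac d2(1-y_0),\qquad g^\top y=g_0(1-y_0).$$

The master's value stays $0$ until each of these points has been returned, whereas $Q\ge1$ on $Y$. So BD takes $2^{\Omega(n)}$ iterations. Finally, the cut $\eta\ge y_0+u^\top\sigma-\frac{3d}8(1-y_0)$ has value $Q(y^\circ)=1$ at $y^\circ$, and value $d/8>1$ on the rest of $Y$. Hence $k^*=1$. $\square$

### A.8. Proof of Theorem 5

*Parts 1 and 2.* Run Algorithm 1 with $\beta=1$ and $m=\lceil2\kappa\rceil+1=O(n)$, but place its cuts in a pool. If the master solution violates a pool cut, add that cut. Otherwise its request is open with respect to the pool. In that case, perform Steps 3 and 4 on the pool, and add the classical cut to both the pool and the master.

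Suppose all requests lie in $k'$ designated containers. By Proposition 3, the pool receives $O(k'n\log(2|\mathcal F|))$ cuts, and this bounds the number of iterations.

For part 1, take for each level $I$ one container for each set of the form $\{y\in G:\text{a given cut closes }(y,I)\}$. These sets are intersections of $G$ with halfspaces, so $|\mathcal F|=2^{O(n^2)}$ by Sauer's lemma. As in Appendix A.5, $k'=2k^*$ suffices.

For part 2, use instead the levels $(-\infty,z]$ with $z\in Q(G)-\varepsilon$ finite. The proof of Proposition 3 is unchanged. If no level contains $\hat\eta$, the target bound has already been passed. At level $z$, the $\ell_1$-depth of a cut at $(y,z)$ is $\theta-\tau^\top y$ with $\|\tau\|_1\le1$. Truncate $\theta$ to $[-2,2]$, and group the cuts by the cell containing $(\theta,\tau)$ in a grid of mesh $\gamma/(2n+2)$. Form one container from a representative of each group, so that $\log|\mathcal F|=O(n\log(2n/\gamma))$.

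Wherever a cut has depth at least $\gamma$, its representative has depth at least $\gamma/2$. Since $\pi_0\ge0$, the representative closes $(y,(-\infty,z])$ there. Hence $k$ containers hold every request with $\hat\eta\le z^*-\varepsilon$.

*Part 3.* Put
$$k_1=\lfloor k/2\rfloor,\quad a=\lceil\log k_1\rceil,\quad g=\lceil\log(8n^3)\rceil,\quad h=\Big\lfloor\frac n{8g}\Big\rfloor,\quad d=\Big\lfloor\frac n8\Big\rfloor,\quad W=8n^2,\quad M=Wd .$$
Use $\sigma\in\mathbb R^a$ and $y_0$ as in Appendix A.6. In addition, use blocks $\rho^1,\dots,\rho^h\in\mathbb R^g$ and a vector $v\in\mathbb R^d$, each entry being a difference of two binary variables. Let
$$Q=\max\Big\{0,\ M\Big(\|\sigma\|_1-a+\sum_j\|\rho^j\|_1-g\Big)+W\|v\|_1-\tfrac12+\big(Mg+\tfrac34\big)y_0\Big\}.$$

For $i\le k_1$, draw keys $\rho_{i,j}\in\{\pm1\}^g$ and vectors $u_i\in\{1,\dots,W\}^d$, uniformly and independently. Stage $(i,j)$ consists of the points with $y_0=0$, $\sigma=\sigma_i$, $\rho^j=\rho_{i,j}$, the other blocks zero, and $v\in\{0,\pm1\}^d$ with $u_i^\top v\ne0$. A zero entry is encoded by two zeros. The set $Y$ consists of all stages and of the point $y^\circ$ with $y_0=1$, $\sigma=\sigma_1$ and everything else zero. Ties are broken by stage and then by $v$, with $y^\circ$ last.

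For each $i$, replace the norms in $Q$ by the inner products with $\sigma_i$ and $\rho_{i,j}$, and replace $W\|v\|_1$ by $\pm u_i^\top v$. These $2k_1$ cuts give a value of at least $\frac12$ on all stages, and the value $Q(y^\circ)=\frac14$ at $y^\circ$. Their coefficients are polynomial in $n$. So $k^*\le k$, $z^*=\frac14$, and the instance is $(k,\frac18,n^{-O(1)})$-deep.

We count the cuts added until the master's value becomes positive. For a cut, $\bar\ell$ replaces the norms by inner products with vectors $\alpha^0,\alpha^1,\dots,\alpha^h,\alpha$ whose entries lie in $[-1,1]$. The cut is positive at a point of stage $(i,j)$ only if
$$(\alpha^0)^\top\sigma_i>a-1,\qquad(\alpha^j)^\top\rho_{i,j}>g-1,\qquad W\alpha^\top v>\tfrac12 .\tag{5}$$
The first condition holds for at most one $i$, to which the cut *belongs*. The second holds for at most one value of the key.

Let $d'=\lfloor(d-1)/\log(4Wd+1)\rfloor$, and take any $d'$ cuts. For $x\in\{0,1\}^d$, each value $W\alpha^\top x$ lies in one of $4Wd+1$ intervals of length $\frac12$. Since $(4Wd+1)^{d'}<2^d$, two distinct vectors fall in the same interval for all $d'$ cuts. Their difference $v\ne0$ fails the third condition of (5) for all these cuts.

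Fix $i$. Let the *auxiliary run* use the same random bits on the instance in which $u_i^\top v\ne0$ is relaxed to $v\ne0$. This run is independent of $u_i$. Each of the following events has probability at most $\frac18$.

- One of the first $n^2$ distinct points of $i$ returned in the auxiliary run has $u_i^\top v=0$. Each point does so with probability at most $1/W$.
- In the auxiliary run, for some $j$, one of the first $n^2$ cuts belonging to $i$ is present when stage $(i,j)$ is reached and meets the second condition of (5). Each pair of a cut and a stage does so with probability at most $2^{-g}$.

Suppose neither event occurs and the actual run ends with fewer than $n^2$ cuts belonging to $i$. The two runs agree until the auxiliary master returns a point of $i$ with $u_i^\top v=0$. The master moves past a point of $i$ that it has returned only after a further cut belonging to $i$ is added. So such a point would be among the first $n^2$, and the runs in fact agree throughout.

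By the pigeonhole argument, each of the $h$ stages of $i$ then needs more than $d'$ cuts, added between reaching it and reaching the next. Thus, with probability at least $\frac34$, at least $\min\{n^2,hd'\}=\Omega(n^2/\log^2n)$ cuts belong to $i$. Summing over $i$ and fixing the random choices completes the proof. $\square$
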